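\documentclass[12pt]{article}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{natbib}
\usepackage[margin=1.1in]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{assn}{Assumption}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\toD}{\xrightarrow{\mathcal D}}
\newcommand{\toP}{\xrightarrow{\mathcal P}}

\begin{document}

\title{\Large\bf A short proof of the normal limit of the $U$-classifier,\\ with its exact range of validity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An elementary proof is given for the asymptotic normality of the $U$-classifier of Ahmad and Pavlenko. Their theorem is false as printed, both with true and with estimated moments. It is proved here for every sequence of parameters for which its conclusion holds over their class of distributions, and these sequences are described by an explicit condition. The whole classifier is treated as one polynomial of degree two in independent variables. One variance inequality and one Taylor expansion then give the normal limit, with an error bound and for arbitrary sample sizes. No central limit theorem, martingale, projection or table of mixed moments is used. Consistency, the versions with estimated moments and the multi-sample case follow from the same tools.
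\end{abstract}

\section{Introduction}\label{sec:Intro}

The limit distribution of the $U$-classifier of \citet{AP16}, henceforth AP, is derived from first principles. The data are independent random samples $x_{i1},\ldots,x_{in_i}$ from $p$-variate populations $\pi_i$, $i=1,2$, with sample means $\bar x_i$. A further independent observation $x_0$ is allocated to $\pi_1$ when $A_0>0$, where
\begin{equation}\label{eqn:A0}
A_0=\frac1p(\bar x_1-\bar x_2)'x_0-\frac12(U_{n_1}-U_{n_2}),\qquad
U_{n_i}=\frac{1}{p\,n_i(n_i-1)}\sum_{k\ne r}x_{ik}'x_{ir}.
\end{equation}

The main result of AP is their Theorem 3 (all references are to the arXiv version). It asserts that the standardized $A_0$ is asymptotically normal under Assumptions \ref{assn:1}--\ref{assn:3} below, and that it remains so when the moments are estimated. \emph{Neither assertion is true in that generality}, as the examples in Sec.~\ref{sec:Ex} show, so the printed statement cannot be proved. For each assertion we therefore give the condition on the parameters that is necessary and sufficient for it to hold over AP's class of distributions. Their consistency result, Theorem 2, needs only a change of sign.

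The rule (\ref{eqn:A0}) coincides with the distance-based classifier of \citet{CH09} and \citet{AY14}. The latter paper proves a normal limit when the mean difference contributes negligibly to the variance. The closest earlier result is \citet[Theorem 3.2]{AY15}, which lifts that restriction. In those papers the fluctuation of the threshold is negligible by hypothesis, and the remaining part is handled by martingale limit theory. \citet{LY16} treat a related rule for a common diagonal covariance matrix. The limit law under a dominant eigenvalue is studied by \citet{Ishii17}, and the failure of the normal approximation in that setting is pointed out by \citet{AY19}.

Our technique, a differential equation for the characteristic function, is due to \citet{Stein72} and \citet{Tikh80}. Normal approximation of quadratic forms is classical; see \citet{deJong87}, \citet{GT99} and, for Stein's method, \citet{Chat08}. The vectors $u$ and $v$ in the proof of Lemma \ref{lem:CF} are the elementary case of the two gradients used by \citet{NPR10}. The lemmas of Appendix \ref{app:A} are thus of a known kind, and they are proved in full. What is offered here is the short treatment of the classifier that they allow, together with the exact conditions.

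Sec.~\ref{sec:Two} states the two-sample results. Error rates and several samples are treated in Secs.~\ref{sec:Mis} and \ref{sec:Multi}, and the counterexamples in Sec.~\ref{sec:Ex}. The proofs are collected in the appendix.

\section{The two-sample case}\label{sec:Two}

\subsection{Model and decomposition of the classifier}\label{subsec:Model}

Following AP, let $x_{ik}=\mu_i+z_{ik}$ and $z_{ik}=\Lambda_iy_{ik}$, where $\Lambda_i$ is $p\times p$ and $\Sigma_i=\Lambda_i\Lambda_i'>0$. The entries $y_{iks}$ of $y_{ik}$ are iid with mean $0$ and variance $1$. We call the sequence of parameters $(n_i,\mu_i,\Lambda_i)_{i=1,2}$, indexed by $p\to\infty$, a \emph{design}. AP's assumptions are the following, for $i,j,k=1,2$.

\begin{assn}\label{assn:1}
$\E y_{iks}^4\le\gamma$ for a constant $\gamma<\infty$.
\end{assn}
\begin{assn}\label{assn:2}
$\tr\Sigma_i=O(p)$.
\end{assn}
\begin{assn}\label{assn:3}
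$\mu_i'\Sigma_k\mu_j=O(p)$.
\end{assn}

Write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix, and $\|\cdot\|_\infty$ for the largest absolute entry of a vector. Put
\[
d=\mu_1-\mu_2,\qquad \Delta^2=\|d\|^2,\qquad \kappa=\gamma+6.
\]
Exchanging the two labels turns $A_0$ into $-A_0$. We may therefore assume throughout that $x_0\in\pi_1$, say $x_0=\mu_1+z_0$ with $z_0=\Lambda_1y_0$.

A common translation of all observations leaves $A_0$ unchanged. Translating by $-\mu_1$ and expanding (\ref{eqn:A0}) gives
\begin{equation}\label{eqn:Decomp}
pA_0-\tfrac12\Delta^2=P-d'\bar z_2+\tfrac12(W_2-W_1),
\end{equation}
where
\[
P=z_0'(d+\bar z_1-\bar z_2),\qquad W_i=\frac1{n_i(n_i-1)}\sum_{k\ne r}z_{ik}'z_{ir}.
\]
The six terms $z_0'd$, $z_0'\bar z_1$, $z_0'\bar z_2$, $d'\bar z_2$, $W_1$, $W_2$ are centred and uncorrelated. Hence $\E(pA_0)=\Delta^2/2$ and
\begin{align}
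\tau^2:=\Var P&=d'\Sigma_1d+\frac{\tr\Sigma_1^2}{n_1}+\frac{\tr(\Sigma_1\Sigma_2)}{n_2},\label{eqn:tau}\\
\sigma^2:=\Var(pA_0)&=\tau^2+\frac{d'\Sigma_2d}{n_2}+\sum_{i=1}^2\frac{\tr\Sigma_i^2}{2n_i(n_i-1)}.\label{eqn:sigma}
\end{align}
This agrees with \citet[Sec.~2]{AY19}. The term $d'\Sigma_2d/n_2$ is missing from Lemma 1 of AP, but it is negligible in all our counterexamples.

\subsection{Asymptotic distribution with true moments}\label{subsec:True}

The normal limit is governed by the four numbers
\begin{align*}
\alpha_1&=\|\Lambda_1'd\|_\infty, &
\beta_1&=\big\|\Lambda_1'(\Sigma_1/n_1+\Sigma_2/n_2)\Lambda_1\big\|^{1/2},\\
\alpha_2&=\|\Lambda_2'd\|_\infty/n_2, &
\beta_2&=\|\Sigma_2\|/n_2 .
\end{align*}
The $\alpha$'s measure the largest weight of one variable in the linear part of (\ref{eqn:Decomp}). The $\beta$'s measure the largest weight of one direction in the bilinear part. Let $\omega=\max(\alpha_1,\alpha_2,\beta_1,\beta_2)$. The following theorem is proved in Appendix \ref{app:B1}.

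\begin{thm}\label{thm:True}
Let $T=(A_0-\E A_0)/\sqrt{\Var A_0}$ and $n_1,n_2\ge2$. Under Assumption \ref{assn:1},
\begin{equation}\label{eqn:Bound}
\big|\E e^{\ii tT}-e^{-t^2/2}\big|\le3\kappa(1+3|t|)\,\frac{\omega}{\sigma},\qquad t\in\mathbb R .
\end{equation}
For any design, the following are equivalent.
\begin{enumerate}
\item[(i)] $T\toD N(0,1)$ for all distributions satisfying Assumption \ref{assn:1}.
\item[(ii)] $T\toD N(0,1)$ both when the $y_{iks}$ are normal and when they are random signs.
\item[(iii)] $\omega=o(\sigma)$.
\end{enumerate}
For normal populations, $T\toD N(0,1)$ if and only if $\max(\beta_1,\beta_2)=o(\sigma)$.
\end{thm}

Statement (i) is the first assertion of AP's Theorem 3 for the given design, so no design for which that assertion is true is left out. Assumptions \ref{assn:2} and \ref{assn:3} are not needed, and the $n_i$ may stay fixed.

Condition (iii) is easy to check. One always has $\alpha_2\le\sigma/\sqrt{n_2}$. If the eigenvalues of both $\Sigma_i$ are bounded away from $0$ and $\infty$, then $\beta_1,\beta_2=O(\sigma/\sqrt p)$. In that case, as $n_2\to\infty$, (iii) reduces to $\|\Lambda_1'd\|_\infty=o(\sigma)$.

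For the present classifier, the hypotheses of \citet[Theorem 3.2]{AY15} imply both (iii) and $\sigma/\tau\to1$. The second property is not required here. For instance, $n_1=n_2=n\to\infty$, $\Lambda_1=n^{-1/2}I$, $\Lambda_2=I$ and $d=(1,\ldots,1)'$ give $\sigma^2/\tau^2\to2$ and $\omega/\sigma\sim(2p)^{-1/2}$.

\subsection{Estimated moments and consistency}\label{subsec:Est}

AP estimate $\Delta^2$ by the translation-invariant statistic $\widehat\Delta^2=p(U_{n_1}+U_{n_2})-2\bar x_1'\bar x_2$. Of the variance they estimate only the part
\[
\delta^2=\frac{\tr\Sigma_1^2}{n_1}+\frac{\tr(\Sigma_1\Sigma_2)}{n_2}+\sum_{i=1}^2\frac{\tr\Sigma_i^2}{2n_i(n_i-1)} .
\]
The estimator $\widehat\delta^2$ replaces each $\tr(\Sigma_i\Sigma_j)$, with $i=j$ or $i\ne j$, by the average of
\begin{equation}\label{eqn:Kernel}
\tfrac14\big[(x_{ik}-x_{ir})'(x_{jl}-x_{js})\big]^2
\end{equation}
over all choices of four distinct observations. (For $i=j$, AP print the factor $1/12$. The unbiasedness that they state requires $1/4$.)

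Since $\widehat\delta^2$ ignores $d'\Sigma_1d$, we also consider a second estimator. For $n_1\ge5$, let $m=\lfloor\sqrt{n_1}\rfloor$, let $\tilde x_1$ be the mean of the $x_{1k}$ with $k>2m$, and set
\[
\widehat\tau^2=\frac1{2m}\sum_{k=1}^m\big[(x_{1,2k-1}-x_{1,2k})'(\tilde x_1-\bar x_2)\big]^2 .
\]
A ratio with zero denominator is read as $0$. The next two theorems are proved in Appendices \ref{app:B2} and \ref{app:B3}.

\begin{thm}\label{thm:Est}
Consider any design with $n_1,n_2\to\infty$.
\begin{enumerate}
\item[(a)] $(pA_0-\widehat\Delta^2/2)/\widehat\delta\toD N(0,1)$ for all distributions satisfying Assumption \ref{assn:1} if and only if $\max(\alpha_1,\beta_1)=o(\tau)$ and $\delta/\tau\to1$.
\item[(b)] If $\max(\alpha_1,\beta_1)=o(\tau)$, then $(pA_0-\widehat\Delta^2/2)/\widehat\tau\toD N(0,1)$ under Assumption \ref{assn:1}.
\end{enumerate}
\end{thm}

Part (a) settles the second assertion of AP's Theorem 3. Part (b) shows that the requirement $\delta/\tau\to1$ comes only from their choice of estimator.

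\begin{thm}\label{thm:Cons}
Let Assumptions \ref{assn:2} and \ref{assn:3} hold, let $n_1,n_2\to\infty$, and let $\liminf\Delta^2/p>0$. Then $pA_0/\Delta^2\toP1/2$ and $pA_0/\widehat\Delta^2\toP1/2$.
\end{thm}

This is Theorem 2 of AP, who take $\Delta^2/p$ to have a positive limit. For $x_0\in\pi_i$ the limit is $(-1)^{i+1}/2$, the negative of the printed value.

\section{Misclassification probabilities}\label{sec:Mis}

An observation from $\pi_1$ is misclassified exactly when $T\le-\Delta^2/(2\sigma)$. By Chebyshev's inequality, the probability $\pi(2|1)$ of this event is at most $4\sigma^2/\Delta^4$. This tends to $0$ under the hypotheses of Theorem \ref{thm:Cons}. Under Assumption \ref{assn:1} and $\omega=o(\sigma)$, Theorem \ref{thm:True} gives
\[
\pi(2|1)=\Phi\big(-\Delta^2/(2\sigma)\big)+o(1),
\]
because convergence to the continuous normal distribution function $\Phi$ is uniform.

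\section{The multi-sample case}\label{sec:Multi}

With $g\ge2$ populations, the scores $x_0'\bar x_i/p-U_{n_i}/2$ are compared. Theorem 4 of AP concerns the difference of the $i$th and $k$th scores when $x_0\in\pi_i$. This difference is (\ref{eqn:A0}) computed from samples $i$ and $k$ alone. Theorems \ref{thm:True}--\ref{thm:Cons} therefore apply to it with $(1,2)$ replaced by $(i,k)$.

\section{Counterexamples}\label{sec:Ex}

In all three examples, $n_1=n_2=n\to\infty$, $n/p\to0$, $\mu_1=0$, $\Lambda_1=\Lambda_2=\Sigma^{1/2}$, $\Sigma d=d$ and $\Delta^2=p$. Assumptions \ref{assn:1}--\ref{assn:3} hold. So does AP's fourth assumption, that the ratios $\tr(\Sigma^a\odot\Sigma^b)/\tr(\Sigma^a\otimes\Sigma^b)$ of Hadamard to Kronecker traces vanish. Indeed, every power of $\Sigma$ has constant diagonal, so these ratios equal $1/p$. We write $J$ for a square matrix of ones.

\paragraph{Example 1: A concentrated mean difference.}
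Let $\Sigma=I$ and $d=(\sqrt p,0,\ldots,0)'$, and let the $y_{iks}$ be random signs. Then $\sigma^2=p(1+O(1/n))$. The term $z_0'd=\pm\sqrt p$ has variance $p$, so the rest of (\ref{eqn:Decomp}) has variance $o(\sigma^2)$. Hence $T$ converges in law to a random sign.

This locates the gap in AP's proof. It appeals to the central limit theorem for sample averages, but $x_0$ is a single observation and is never averaged.

\paragraph{Example 2: Equicorrelated normal data.}
Let the data be normal with $\Sigma=I+J$, and let $d$ be orthogonal to $e=p^{-1/2}(1,\ldots,1)'$. Then $\tr\Sigma^2=p^2+3p$ and $\sigma^2\sim2p^2/n$. The part $(e'z_0)\,e'(\bar z_1-\bar z_2)$ of $P$ has variance $2(p+1)^2/n\sim\sigma^2$ and is uncorrelated with the rest of (\ref{eqn:Decomp}). Hence $T$ converges in law to the product of two independent standard normal variables. This is an instance of the spiked setting of \citet{Ishii17}.

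\paragraph{Example 3: The estimated variance.}
Let the data be normal with $\Sigma=I$ and $d=(1,\ldots,1)'$. Here $\omega=1$ and $\sigma^2\sim\tau^2\sim p$, so Theorems \ref{thm:True} and \ref{thm:Est}(b) give normal limits. However, $\delta^2/\tau^2\sim2/n\to0$. By (\ref{eqn:Cancel}) and (\ref{eqn:deltahat}) below, $|pA_0-\widehat\Delta^2/2|/\widehat\delta\toP\infty$.

\section{Discussion and conclusions}

The $U$-classifier is asymptotically normal over AP's class of distributions exactly when no single variable in its linear part, and no single direction in its bilinear part, carries a fixed share of the variance. Necessity is proved for the class as a whole and for normal populations. It is not claimed for each non-normal distribution separately. We also keep AP's assumption of independent entries, which \citet{AY14} relax.

The proof is short because the bias adjustment removes all squares from the classifier. The classifier is then affine in each underlying variable, and its two components need not be separated. The normal limit takes only Lemmas \ref{lem:Var} and \ref{lem:CF}, the norm of one block matrix, and L\'evy's continuity theorem. Lemma \ref{lem:Var} also does the work of all the moment formulas in Appendix A of AP.

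\appendix

\section{Linear and Quadratic Forms}\label{app:A}

In this section $\xi$ is a finite vector of independent variables $\xi_s$ with mean $0$, variance $1$ and $\E\xi_s^4\le\gamma$. Note that $\gamma\ge1$.

\begin{lem}\label{lem:Var}
Let $w=c+M\xi$ with a constant vector $c$ and a constant matrix $M$. Then
\[
\Var\|w\|^2\le\kappa\|M\|^2\E\|w\|^2,\qquad \E\|w\|^4\le\kappa\big(\E\|w\|^2\big)^2 .
\]
\end{lem}

\begin{proof}
Let $H=M'M$. Then $\|w\|^2=\|c\|^2+2c'M\xi+\xi'H\xi$ has mean $\|c\|^2+\tr H$, and
\[
\Var(\xi'H\xi)=\sum_sH_{ss}^2(\E\xi_s^4-1)+2\sum_{s\ne r}H_{sr}^2\le(\gamma+1)\tr H^2\le(\gamma+1)\|M\|^2\tr H .
\]
The triangle and Cauchy--Schwarz inequalities give
\[
\Var\|w\|^2\le\|M\|^2\big(2\|c\|+\sqrt{(\gamma+1)\tr H}\big)^2\le(\gamma+5)\|M\|^2\E\|w\|^2 .
\]
The second claim follows because $\|M\|^2\le\tr H\le\E\|w\|^2$.
\end{proof}

Now let $a$ be a vector and $B$ a symmetric matrix with zero diagonal. Consider
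\begin{equation}\label{eqn:Poly}
S=a'\xi+\tfrac12\xi'B\xi,\qquad\text{normalized by}\quad\Var S=\|a\|^2+\tfrac12\tr B^2=1 .
\end{equation}
Put $\varphi(t)=\E e^{\ii tS}$ and $\rho=\|a\|_\infty+\|B\|$.

\begin{lem}\label{lem:CF}
$|\varphi(t)-e^{-t^2/2}|\le\kappa(1+3|t|)\rho$ for all real $t$.
\end{lem}

\begin{proof}
Let $u=a+B\xi$ and $v=a+\frac12B\xi$, so that $S=\sum_s\xi_sv_s$. Since $B_{ss}=0$, none of $u_s$, $v_s$ and $S-\xi_su_s$ involves $\xi_s$. For real $h$, Taylor's formula and $\E|\xi_s|^3\le\sqrt\gamma$ give
\[
\big|\E(\xi_s-\ii h)e^{\ii h\xi_s}\big|
=\big|\E\xi_s(e^{\ii h\xi_s}-1-\ii h\xi_s)-\ii h\E(e^{\ii h\xi_s}-1)\big|\le\tfrac32\sqrt\gamma\,h^2 .
\]
Apply this with $h=tu_s$, conditionally on the other coordinates. Multiply by $v_se^{\ii t(S-\xi_su_s)}$, take expectations and sum over $s$. The result is
\begin{equation}\label{eqn:Stein}
\big|\E(S-\ii t\,u'v)e^{\ii tS}\big|\le\tfrac32\sqrt\gamma\,t^2\sum_s\E\big(|v_s|u_s^2\big).
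\end{equation}
We have $\E v_s^2=a_s^2+\frac14(B^2)_{ss}\le\rho^2$. By Cauchy--Schwarz and Lemma \ref{lem:Var}, it follows that $\E(|v_s|u_s^2)\le\rho\sqrt\kappa\,\E u_s^2$. Since $\sum_s\E u_s^2=\|a\|^2+\tr B^2\le2$, the right side of (\ref{eqn:Stein}) is at most $3\kappa t^2\rho$.

Next, $u'v=\frac12\|\frac32a+B\xi\|^2-\frac18\|a\|^2$ has mean $1$, and $\E\|\frac32a+B\xi\|^2\le\frac94$. Lemma \ref{lem:Var} gives $\E|u'v-1|\le\frac34\sqrt\kappa\,\|B\|\le\kappa\rho$. As $\varphi'(t)=\ii\E(Se^{\ii tS})$, we conclude that
\[
|\varphi'(t)+t\varphi(t)|\le\kappa(1+3|t|)\rho\,|t| .
\]
Multiply by $e^{t^2/2}$, integrate from $0$ to $t$, and use $\int_0^{|t|}xe^{x^2/2}\,dx\le e^{t^2/2}$.
\end{proof}

The last lemma is needed only for the necessity of our conditions. Its first part is the classical criterion for Gaussian quadratic forms; compare \citet{Sev61}.

\begin{lem}\label{lem:Conv}
Consider a sequence of pairs $(a,B)$ as in (\ref{eqn:Poly}). If $S\toD N(0,1)$ for normal $\xi$, then $\|B\|\to0$. If in addition $S\toD N(0,1)$ for random signs, then $\rho\to0$.
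\end{lem}

\begin{proof}
For normal $\xi$, a rotation gives $S=\sum_s(c_sg_s+\frac12b_sg_s^2)$. Here the $g_s$ are iid $N(0,1)$, the $b_s$ are the eigenvalues of $B$, and $\sum_s(c_s^2+\frac12b_s^2)=1$. A Gaussian integral yields
\[
\big|\E e^{\ii(cg_s+bg_s^2/2)}\big|=(1+b^2)^{-1/4}e^{-c^2/(2+2b^2)}\ge(1+b^2)^{-1/4}e^{-c^2/2}.
\]
Therefore
\[
2+4\log|\varphi(1)|\ge\sum_s\big[b_s^2-\log(1+b_s^2)\big]\ge\|B\|^2-\log(1+\|B\|^2).
\]
The left side tends to $0$, so $\|B\|\to0$.

For random signs, choose $s$ with $|a_s|=\|a\|_\infty\le1$, and write
\[
S=(S-\xi_su_s)+a_s\xi_s+\xi_s(B\xi)_s,\qquad u=a+B\xi .
\]
The first two terms are independent, and the third has second moment at most $\|B\|^2$. Thus $|\varphi(t)|\le|\cos(t\|a\|_\infty)|+|t|\,\|B\|$. If $\|a\|_\infty\to c>0$ along a subsequence, then $\varphi(\pi/(2c))\to0$ along it, which contradicts the normal limit.
\end{proof}

\section{Main Proofs}\label{app:B}

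\subsection{Proof of Theorem \ref{thm:True}}\label{app:B1}

Stack all the training vectors $y_{ik}$ into $\eta$, and let $\xi=(y_0',\eta')'$. By (\ref{eqn:Decomp}), $T$ has the form (\ref{eqn:Poly}). The vector $\sigma a$ consists of $\Lambda_1'd$, a block of zeros, and $n_2$ copies of $-\Lambda_2'd/n_2$. Hence $\sigma\|a\|_\infty=\max(\alpha_1,\alpha_2)$. Further,
\[
\sigma B=\begin{pmatrix}0&L\\L'&N\end{pmatrix},\qquad
N=\begin{pmatrix}-N_1&0\\0&N_2\end{pmatrix},\qquad
N_i=\frac{(J_{n_i}-I_{n_i})\otimes\Lambda_i'\Lambda_i}{n_i(n_i-1)},
\]
where $L$ is defined by $L\eta=\Lambda_1'(\bar z_1-\bar z_2)$.

The matrix $LL'$ is the covariance matrix of $L\eta$, so $\|L\|=\beta_1$. Also $\|N_2\|=\beta_2$, and $\|N_1\|=\|\Sigma_1\|/n_1\le\beta_1$ because $\beta_1^2\ge\|\Sigma_1\|^2/n_1$. Since $\max(\|L\|,\|N\|)\le\sigma\|B\|\le\|L\|+\|N\|$, we obtain
\[
\max(\beta_1,\beta_2)\le\sigma\|B\|\le2\max(\beta_1,\beta_2),\qquad\text{and so}\qquad\omega\le\sigma\rho\le3\omega .
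\]
Lemma \ref{lem:CF} now gives (\ref{eqn:Bound}), and L\'evy's continuity theorem gives (iii)$\Rightarrow$(i). The implication (i)$\Rightarrow$(ii) is trivial, and (ii)$\Rightarrow$(iii) is Lemma \ref{lem:Conv}.

For normal populations, necessity is the first part of Lemma \ref{lem:Conv}. For sufficiency, replace $\Lambda_i$ by $\Lambda_iO_i$, where $O_i$ is orthogonal and $O_i'\Lambda_i'd$ has equal entries. This changes neither the law of the data nor $\beta_1,\beta_2,\sigma$, and it makes $\alpha_1,\alpha_2\le\sigma/\sqrt p$. Then (iii) holds. \qed

\subsection{Proof of Theorem \ref{thm:Est}}\label{app:B2}

\emph{The numerator.} Translating by $-\mu_1$ gives $\widehat\Delta^2=\Delta^2+W_1+W_2-2d'\bar z_2+2\bar z_1'(d-\bar z_2)$. Combining this with (\ref{eqn:Decomp}), the terms $d'\bar z_2$ and $W_2$ cancel:
\[
pA_0-\tfrac12\widehat\Delta^2=P-R,\qquad R=W_1+\bar z_1'(d-\bar z_2).
\]
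By (\ref{eqn:tau}),
\[
\E R^2=\frac{2\tr\Sigma_1^2}{n_1(n_1-1)}+\frac{d'\Sigma_1d}{n_1}+\frac{\tr(\Sigma_1\Sigma_2)}{n_1n_2}\le\frac{2\tau^2}{n_1-1},
\]
so that
\begin{equation}\label{eqn:Cancel}
(pA_0-\tfrac12\widehat\Delta^2)/\tau=P/\tau+o_P(1).
\end{equation}
Since $P=y_0'(\Lambda_1'd+L\eta)$, the variable $P/\tau$ has the form (\ref{eqn:Poly}) with $\rho=(\alpha_1+\beta_1)/\tau$. By Lemmas \ref{lem:CF} and \ref{lem:Conv},
\begin{equation}\label{eqn:Piff}
P/\tau\toD N(0,1)\text{ whenever Assumption \ref{assn:1} holds}\iff\max(\alpha_1,\beta_1)=o(\tau).
\end{equation}

\emph{A fourth moment.} Let $q=\xi'w$, where $w$ is an affine function of a second vector of the same kind as $\xi$ and independent of it. Applying Lemma \ref{lem:Var} first given $w$, and then to $w$, yields
\begin{equation}\label{eqn:Fourth}
\E q^4\le\kappa\E\|w\|^4\le\kappa^2(\E q^2)^2 .
\end{equation}
In particular, $\E(P/\tau)^4\le\kappa^2$.

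\emph{Part (a).} Each kernel (\ref{eqn:Kernel}) has mean $\theta=\tr(\Sigma_i\Sigma_j)$, and by (\ref{eqn:Fourth}) its variance is at most $\kappa^2\theta^2$. Two kernels are independent unless they share an observation, which happens for a proportion at most $16/\min(n_1,n_2)$ of all pairs. The average of the kernels thus has variance $o(\theta^2)$. As $\delta^2$ is a positive combination of three such traces,
\begin{equation}\label{eqn:deltahat}
\widehat\delta/\delta\toP1 .
\end{equation}
Sufficiency follows from (\ref{eqn:Cancel}), (\ref{eqn:Piff}), (\ref{eqn:deltahat}) and Slutsky's lemma.

Conversely, suppose the statistic in (a) has the normal limit. By (\ref{eqn:Cancel}) and (\ref{eqn:deltahat}), $P/\tau=(\delta/\tau)Z_p+o_P(1)$ with $Z_p\toD N(0,1)$. Since $P/\tau$ is tight, $\delta/\tau$ is bounded. Along any subsequence with $\delta/\tau\to c$, we have $P/\tau\toD N(0,c^2)$. But $P/\tau$ has variance $1$ and bounded fourth moment, so $c=1$. Hence $\delta/\tau\to1$ and $P/\tau\toD N(0,1)$, and (\ref{eqn:Piff}) gives $\max(\alpha_1,\beta_1)=o(\tau)$.

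\emph{Part (b).} Let $\tilde\tau$ and $\tilde\beta_1$ denote $\tau$ and $\beta_1$ with $n_1-2m$ in place of $n_1$. Since $m/n_1\to0$, we have $\tilde\tau\sim\tau$ and $\tilde\beta_1\sim\beta_1$. The vector $w=\Lambda_1'(\tilde x_1-\bar x_2)$ is as in Lemma \ref{lem:Var}, with $\E\|w\|^2=\tilde\tau^2$ and $\|M\|=\tilde\beta_1$. Given $w$, the statistic $\widehat\tau^2$ is an average of $m$ iid variables with mean $\|w\|^2$ and second moment at most $\kappa\|w\|^4$. Therefore $\E\widehat\tau^2=\tilde\tau^2$ and
\[
\Var\widehat\tau^2\le\frac{\kappa}{m}\E\|w\|^4+\Var\|w\|^2\le\frac{\kappa^2\tilde\tau^4}{m}+\kappa\tilde\beta_1^2\tilde\tau^2=o(\tau^4).
\]
So $\widehat\tau/\tau\toP1$, and (b) follows from (\ref{eqn:Cancel}) and (\ref{eqn:Piff}). \qed

\subsection{Proof of Theorem \ref{thm:Cons}}\label{app:B3}

Assumptions \ref{assn:2} and \ref{assn:3} give $\tr(\Sigma_i\Sigma_j)\le\tr\Sigma_i\tr\Sigma_j=O(p^2)$ and $d'\Sigma_id=O(p)$. By (\ref{eqn:sigma}),
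\[
\sigma^2=O(p+p^2/n_1+p^2/n_2)=o(\Delta^4),
\]
and Chebyshev's inequality gives the first limit. Relation (\ref{eqn:Cancel}) used only second moments, and it shows that $pA_0-\widehat\Delta^2/2=O_P(\tau)=o_P(\Delta^2)$. Hence $\widehat\Delta^2/\Delta^2\toP1$, which gives the second limit. \qed

\begin{thebibliography}{99}

\bibitem[Ahmad and Pavlenko(2016)]{AP16}
Ahmad, M.R. and Pavlenko, T. (2016). A $U$-classifier for high-dimensional data under non-normality. arXiv:1608.00088. A later version appeared in \emph{J. Multivariate Anal.} 167 (2018), 269--283.

\bibitem[Aoshima and Yata(2014)]{AY14}
Aoshima, M. and Yata, K. (2014). A distance-based, misclassification rate adjusted classifier for multiclass, high-dimensional data. \emph{Ann. Inst. Statist. Math.} 66, 983--1010.

\bibitem[Aoshima and Yata(2015)]{AY15}
Aoshima, M. and Yata, K. (2015). High-dimensional quadratic classifiers in non-sparse settings. arXiv:1503.04549.

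\bibitem[Aoshima and Yata(2019)]{AY19}
Aoshima, M. and Yata, K. (2019). Distance-based classifier by data transformation for high-dimension, strongly spiked eigenvalue models. \emph{Ann. Inst. Statist. Math.} 71, 473--503. arXiv:1710.10768.

\bibitem[Chan and Hall(2009)]{CH09}
Chan, Y.-B. and Hall, P. (2009). Scale adjustments for classifiers in high-dimensional, low sample size settings. \emph{Biometrika} 96, 469--478.

\bibitem[Chatterjee(2008)]{Chat08}
Chatterjee, S. (2008). A new method of normal approximation. \emph{Ann. Probab.} 36, 1584--1610.

\bibitem[de Jong(1987)]{deJong87}
de Jong, P. (1987). A central limit theorem for generalized quadratic forms. \emph{Probab. Theory Related Fields} 75, 261--277.

\bibitem[G\"otze and Tikhomirov(1999)]{GT99}
G\"otze, F. and Tikhomirov, A.N. (1999). Asymptotic distribution of quadratic forms. \emph{Ann. Probab.} 27, 1072--1098.

\bibitem[Ishii(2017)]{Ishii17}
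Ishii, A. (2017). Asymptotic distribution of the distance-based classifier under a strongly spiked eigenvalue model. \emph{RIMS K\^oky\^uroku} 2047.

\bibitem[Li and Yao(2016)]{LY16}
Li, Z. and Yao, J. (2016). On two simple and effective procedures for high dimensional classification of general populations. \emph{Statist. Papers} 57, 381--405. arXiv:1501.01763.

\bibitem[Nourdin et al.(2010)]{NPR10}
Nourdin, I., Peccati, G. and Reinert, G. (2010). Stein's method and stochastic analysis of Rademacher functionals. \emph{Electron. J. Probab.} 15, 1703--1742.

\bibitem[Sevast'yanov(1961)]{Sev61}
Sevast'yanov, B.A. (1961). A class of limit distributions for quadratic forms of normal stochastic variables. \emph{Theory Probab. Appl.} 6, 337--340.

\bibitem[Stein(1972)]{Stein72}
Stein, C. (1972). A bound for the error in the normal approximation to the distribution of a sum of dependent random variables. \emph{Proc. Sixth Berkeley Symp. Math. Statist. Probab.} 2, 583--602.

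\bibitem[Tikhomirov(1980)]{Tikh80}
Tikhomirov, A.N. (1980). On the convergence rate in the central limit theorem for weakly dependent random variables. \emph{Theory Probab. Appl.} 25, 790--809.

\end{thebibliography}

\end{document}
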